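# Submodular Function Maximization Can Be Inherently Sequential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chekuri and Quanrud asked how far parallel algorithms for submodular maximization extend beyond the cardinality constraint, and whether one framework accounts for them. For monotone functions under a cardinality, knapsack or matroid constraint, polylogarithmically many adaptive rounds essentially match the sequential approximation ratio. We show that this fails for general down-closed constraints in the value oracle model. We construct constraints on $n$ elements for which a deterministic sequential algorithm obtains a $(1-1/e-o(1))$-approximation in $n^{1+o(1)}$ time, for every normalized monotone submodular function. On the same constraints, every randomized algorithm with polylogarithmically many rounds and quasi-polynomially many queries has approximation ratio $o(1)$, even if it knows the constraint and has unlimited computation.

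The constraints are built for this purpose. They have descriptions of size $n^{o(1)}$, but are not given by polynomially many packing inequalities. The proof combines a nested locally decodable code, the line-point low-degree test, and a multi-scale version of the matroids of Balcan and Harvey.

## 1 Introduction

A set function $f:2^{\mathcal N}\to\mathbb R$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq\mathcal N$. We consider the problem $\mathrm{OPT}=\max_{S\in\mathcal I}f(S)$. Here $f$ is monotone, submodular and normalized ($f(\emptyset)=0$), and $\mathcal I$ is a down-closed family on $n=|\mathcal N|$ elements. The algorithm knows $\mathcal I$ and accesses $f$ through a value oracle. For a cardinality constraint, the greedy algorithm has the optimal ratio $1-1/e$ [NWF78, NW78].

Balkanski and Singer [BS18] proposed measuring parallelism by *adaptivity*. An algorithm has $T$ rounds if it makes its queries in $T$ batches, each depending only on the answers to earlier batches. A $(1-1/e-\epsilon)$-approximation in polylogarithmically many rounds was soon found for cardinality constraints [BRS19a, EN19]. Chekuri and Quanrud [CQ19a] obtained it for a knapsack constraint and for the multilinear relaxation under packing constraints. They asked which further constraints admit parallel algorithms, and sought a unified framework for them. Matroids followed [BRS19b, CQ19b, ENV19]. In the MapReduce model there is even a general reduction, which preserves the ratio of any sequential algorithm with a certain consistency property [BENW16].

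The known lower bounds leave room for a similar principle for adaptivity. Under a cardinality constraint, a constant ratio requires $\Omega(\log n/\log\log n)$ rounds [BS18]. Li, Liu and Vondrák [LLV20] showed that polynomially many rounds are needed to come inverse-polynomially close to $1-1/e$, but the loss they prove vanishes as the number of rounds grows. Other polynomial lower bounds concern queries to an unknown matroid [KUW88, BRS19b], or exact minimization [CCK21]. To our knowledge, no result has separated sequential from polylogarithmic-round maximization under a known constraint by even a constant factor.

**Our Contribution:** We show that a constant sequential ratio can be lost entirely.

**Theorem 1.** *Fix $\epsilon>0$ and $C\ge1$. For all sufficiently large $n$ there is a down-closed family $\mathcal I$ on $n$ elements, with a description of size $n^{o(1)}$, that has the following properties.*

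- *A deterministic sequential algorithm, given the description, computes a $(1-1/e-\epsilon)$-approximation for every normalized monotone submodular $f$. It uses $n^{1+o(1)}$ time and value queries.*
- *There is a distribution over such functions on which every randomized algorithm with at most $\log^C n$ rounds and $n^{\log^C n}$ value queries returns a feasible set of value more than $\epsilon\,\mathrm{OPT}$ with probability $o(1)$. The algorithm may know $\mathcal I$, query infeasible sets, and use unlimited computation.*

Let $C=1/\epsilon$ grow sufficiently slowly with $n$. This gives one sequence of constraints with sequential ratio $1-1/e-o(1)$, on which every polylogarithmic-round algorithm with quasi-polynomially many queries has ratio $o(1)$. Hence no parallelization theorem that covers all down-closed constraints can preserve even a constant ratio.

**Remark.** The lower bound on rounds is superpolylogarithmic, not polynomial. The hard functions depend on only $n^{o(1)}$ elements, and the other elements are padding that makes the sequential running time polynomial. We do not know whether such a separation holds for polynomially many packing inequalities.

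### 1.1 Technical overview

Hiding an optimal solution behind a chain of pointers is not enough. The sequential algorithm must succeed for *every* $f$, including functions from which the pointers have been erased. We need pointers that submodularity forces to be present.

Our hidden optimum is the graph $O_\beta$ of a polynomial that encodes a long string $\beta$. For every $j$, the set $O_\beta$ is evenly covered by small *pieces*, each of which determines the prefix $\beta_{\le j}$, called its *label*. Few pieces have any given label, so they can all be tested once the label is guessed. If $O_\beta$ is valuable, then each prefix of $\beta$ labels a valuable piece. This suggests finding $\beta$ one symbol at a time.

An adversary can obstruct the search by making pieces with many wrong labels valuable. We therefore make unions of pieces with many different labels feasible, with a budget smaller by a factor $w<1$. False leads then become profitable. These new feasible sets can themselves be hidden, so we cover their pieces by smaller pieces and repeat. After $k$ tiers we end with a cardinality constraint of relative budget $w^{k+1}$. A sequential algorithm descends only one tier below the optimum and obtains ratio $1-e^{-w}$. A parallel algorithm has to descend to the bottom and obtains only $w^{k+1}$.

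For the lower bound we need a submodular function that is large on $O_\beta$, is small on all wrongly labeled pieces, and reveals little. Balcan and Harvey [BH18] give small rank to a chosen collection of sets, provided that these sets overlap little. Our pieces overlap heavily and at many scales. We use the low-degree test to show that heavy overlap always comes from a larger structured set, and we give those sets small rank as well.

The encoding draws on locally decodable codes [KT00] and Nisan–Wigderson designs [NiW94]. The subsampling in Section 5 resembles the degree reduction of Guth and Katz [GK10]. The final round-by-round argument follows the usual pattern [BS18, LLV20].

**Organization:** Section 2 gives background and fixes parameters. Section 3 defines the constraint, and Section 4 gives the sequential algorithm. Section 5 bounds overlaps. Section 6 constructs the hard functions and proves the lower bound.

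## 2 Submodular set functions and low-degree polynomials

We write $f_S(V)=f(S\cup V)-f(S)$. Monotone submodular functions are fractionally subadditive: if every element of $V$ lies in at least $a$ of the sets $V_1,\dots,V_t$, then $\sum_s f_S(V_s)\ge a f_S(V)$. For a family of sets $\mathcal V$, let $\|\mathcal V\|=\sum_{V\in\mathcal V}|V|$. Logarithms are to base 2.

The *line agreement* of $\chi:\mathbb F_p^h\to\mathbb F_p$ for degree $d$ is the average, over all lines, of the largest fraction of the line on which $\chi$ equals a polynomial of degree at most $d$. We use the following form of the low-degree test, which goes back to Arora and Sudan [AS03].

**Theorem 2** ([HKSS24, Theorem 1.5]). *There is an absolute constant $\tau>0$ with the following property. If $\chi$ agrees with every polynomial of total degree at most $d$ on at most an $\alpha$ fraction of $\mathbb F_p^h$, then its line agreement for degree $d$ is at most $\alpha+2(d/p)^\tau$.*

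**Parameters:** Choose a rational $w\in(0,1)$ with $e^{-w}<1/e+\epsilon$, and then $k\ge1$ with $w^{k+1}<\epsilon$. Let $K>2(2k+3)(2C+3)$ be an even integer, and define the constants
$$g=K^k,\qquad E_i=Kg^{i+1}\quad(0\le i\le k),\qquad D_i=K^ig^{i-1}\quad(1\le i\le k).$$
Thus $E_i=gE_{i-1}$ and $D_i<E_{i-1}$.

Define dimensions $m=h_0>h_1>\dots>h_k$ by $h_{i-1}=h_i^{Kg}$, where $h_k$ is the largest power of two for which $m^{2k+3}\le\log n$. Then $\log n=\Theta(m^{2k+3})$, and
$$h_k^{E_k}=m^K,\qquad h_{i-1}^{D_i}=m^K,\qquad h_i^{gD_i}=m,\qquad h_i^{E_{i-1}}\le m.\tag{1}$$
Let $p\in[2^m,2^{m+1}]$ be a prime, and put
$$\mathbb F=\mathbb F_p,\qquad U=\mathbb F^m,\qquad \ell=m^{2k+1},\qquad \Gamma=\mathbb F^\ell,\qquad R=m^{K/2}.$$
Asymptotic notation refers to $n\to\infty$, with constants depending on $\epsilon$ and $C$. Note that $p^{O(\ell)}=n^{o(1)}$, and that $p^{\Omega(1)}$ dominates every polynomial in $m$.

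## 3 The constraint

### 3.1 Blocks

Fix $1\le i\le k$. Take a Reed–Solomon code of length $E_{i-1}$ and dimension $D_i$ over the field with $\sqrt{h_{i-1}}$ elements. By (1) it has $R$ words $u_1,\dots,u_R$. Any two agree in fewer than $D_i$ positions.

Write a point of $\mathbb F^{h_{i-1}}$ as $(y,x)$, where $y$ consists of the first $h_i$ coordinates. Reserve a coordinate $x_{s,N,b}$ for each position $s\le E_{i-1}$, each monomial $N$ of degree $g$ in $y$, and each letter $b$. There is room, since $E_{i-1}h_i^g\sqrt{h_{i-1}}=o(h_{i-1})$. For $j\le R$, define a polynomial map $x=\psi_{i,j}(y)$ by setting $x_{s,N,u_j(s)}=N(y)$ for all $s$ and $N$, and setting all other coordinates to zero.

We build a random tree of *blocks*. A block of *tier* $i$ is a subset of $U$ of size $p^{h_i}$. It is parametrized by its first $h_i$ coordinates through a polynomial map of constant degree. Each block also has a *level* in $\{1,\dots,R\}$.

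The root is $U$, with tier $0$ and level $R$. Let $\nu=m^3$. For each block $A$ of tier $i-1<k$ and each $j\le\operatorname{level}(A)$, create $\nu p^{h_{i-1}-h_i}$ children of tier $i$ and level $j$. In the coordinates of $A$, each child is
$$\{(y,\ a(y)+\psi_{i,j}(y)) : y\in\mathbb F^{h_i}\},$$
where $a$ is an independent, uniformly random affine map.

A point of $A$ lies in each child with probability $p^{h_i-h_{i-1}}$. By Chernoff's inequality and a union bound over $2^{O(m^2)}$ events, the following holds with probability $1-o(1)$.

**(U)** Every point of every non-leaf block $A$ lies in $(1\pm m^{-1/4})\nu$ children of each level $j\le\operatorname{level}(A)$.

Under (U), every point lies in at most $\mu=(k+1)(2\nu R)^k$ blocks. Observe that $m\le\mu\le\operatorname{poly}(m)$.

### 3.2 The encoding

Fix a factorization of each monomial $M$ of degree $E_i$ in $h_i$ variables as $N_1\cdots N_{E_{i-1}}$, where every factor has degree $g$. Define
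$$\operatorname{lift}_{i,j}(M)=\prod_{s=1}^{E_{i-1}}x_{s,N_s,u_j(s)},$$
and extend linearly. Substituting $x=\psi_{i,j'}(y)$ into this product gives $M$ if $j'=j$, and $0$ otherwise.

Choose distinct monomials $M_{t,c}$ of degree $E_k$ in $h_k$ variables, for $t\le R$ and $c\le\ell$. This is possible because $R\ell\le m^K/E_k!$. For a string $v\in\Gamma^j$ with $j\le R$, define
$$z^k_v=\sum_{t\le j}\sum_{c\le\ell}v_{t,c}M_{t,c},\qquad z^{i-1}_v=\sum_{j'\le j}\operatorname{lift}_{i,j'}\big(z^i_{v_{\le j'}}\big).$$
For $\beta\in\Gamma^R$, let $z_\beta=z^0_\beta$. This polynomial on $U$ depends linearly on $\beta$. The next lemma says that a block sees a prefix of $\beta$ and little else.

**Lemma 3.** *Let $B$ be a block of tier $i$ and level $j$.*

1. *The restriction $z_\beta|_B$ has degree at most $E_i$ and determines $\beta_{\le j}$.*
2. *The linear space $\{z_\beta|_B:\beta_{\le j}=0\}$ has dimension at most $m^{2k}$.*
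3. *Every block that is a subset of $B$ has level at most $j$.*

*Proof.* (1) The parametrization of a child has degree $g$, and its degree-$g$ part is $(0,\psi_{i,j}(y))$. By induction on $i$, the restriction $z_\beta|_B$ therefore has degree at most $E_i$, and its degree-$E_i$ part is $z^i_{\beta_{\le j}}$. Restrict further to a tier-$k$ descendant of level $j$. The entries of $\beta_{\le j}$ then appear as coefficients.

(2) The case $i=0$ is trivial. Let $\mathcal P_t$ be the space of polynomials of degree at most $gD_t+E_{t-1}$ in the first $h_t$ coordinates of $U$. By (1), $\dim\mathcal P_t\le h_t^{gD_t+E_{t-1}}\le m^2$. It suffices to show that $z_\beta|_B$ lies in the span of the products $(P_1\cdots P_k)|_B$ with $P_t\in\mathcal P_t$.

Each term of $z_\beta$ arises from indices $j_1\ge\dots\ge j_k$ and monomials $M^{(k)},\dots,M^{(0)}$ with $M^{(t-1)}=\operatorname{lift}_{t,j_t}(M^{(t)})$. Its coefficient is an entry of $\beta_{\le j_k}$. If this coefficient is nonzero, then $j_i\ge j_k>j$. Let $B_1,\dots,B_i=B$ be the path to $B$ in the tree. There is thus a first $t\le i$ with $j_t\ne\operatorname{level}(B_t)$.

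For $s<t$, each variable of $M^{(s-1)}$ restricts on $B_s$ to its factor of $M^{(s)}$ plus an affine function. Hence a divisor of $M^{(s-1)}$ restricts to a sum of terms, each a divisor of $M^{(s)}$ times an element of $\mathcal P_s$. On $B_t$, all but fewer than $D_t$ of the variables of $M^{(t-1)}$ become affine. So every divisor of $M^{(t-1)}$ restricts to an element of $\mathcal P_t$. Together these facts put $M^{(0)}|_B$ in the required span.

(3) Otherwise, by part 1, $z_\beta|_B$ would determine $\beta_{j+1}$. This contradicts part 2, since $\ell>m^{2k}$. ∎

### 3.3 Feasible sets

The ground set consists of $U\times\mathbb F$ and $n-p^{m+1}$ padding elements. Let $O_\beta\subseteq U\times\mathbb F$ be the graph of $z_\beta$. A *piece* of tier $i$ is a set $O_\beta\cap(B\times\mathbb F)$, where $\beta\in\Gamma^R$ and $B$ is a block of tier $i$. Its *label* is the string $\beta_{\le\operatorname{level}(B)}$. By Lemma 3, the label depends only on the piece as a set.

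Put
$$b_i=\lceil w^ip^{m-h_i}\rceil\quad(0\le i\le k),\qquad b_{k+1}=\lceil w^{k+1}p^m\rceil,\qquad q_i=m^ip^{h_1-h_i}\quad(1\le i\le k).$$
For $i\ge1$, a *tier-$i$ bundle* is a list of at most $b_i$ pieces of tier $i$ in which each label of length less than $R$ occurs at most $q_i$ times. A tier-$0$ bundle is a single set $O_\beta$.

**Definition 4.** A set belongs to $\mathcal I$ if it is contained in the union of a bundle, or has at most $b_{k+1}$ elements.

The family $\mathcal I$ is described by the parameters and the affine maps in the tree. This description has size $n^{o(1)}$.

## 4 Sequential maximization

We assume (U). The algorithm runs `tier-greedy` (Figure 1) for $i=1,\dots,k$, runs the ordinary greedy algorithm for $b_{k+1}$ steps, and returns the best set found.

During `tier-greedy`, a label is *full* if its length is less than $R$ and $q_i$ pieces with that label have been chosen. A label is *open* if it is not full and all its nonempty proper prefixes are full. Every label that is not full has an open prefix, possibly itself.

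```
tier-greedy(f, i)
1. S ← ∅
2. repeat b_i times
   A. among tier-i pieces with an open label, choose V maximizing f_S(V)
   B. S ← S ∪ V
3. return S
```

**Figure 1:** A greedy search in the tree of labels. The chosen pieces form a bundle.

### 4.1 Approximation ratio

We compare each tier with the preceding one.

**Lemma 5.** *If $O$ is the union of a tier-$(i-1)$ bundle, then `tier-greedy`$(f,i)$ returns a set of value at least $(1-e^{-w}-o(1))f(O)$.*

*Proof.* Let $\lambda=p^{h_{i-1}-h_i}/(1-m^{-1/4})$. Let $W$ be a piece of the bundle, and let $v$ be a nonempty prefix of its label. Restrict $W$ to the children of its block of level $|v|$. This gives $\nu p^{h_{i-1}-h_i}$ pieces with label $v$, which cover each element of $W$ at least $(1-m^{-1/4})\nu$ times. So for every $S$, one of these pieces $V$ satisfies
$$f_S(W)\le\lambda f_S(V).\tag{2}$$

Consider an iteration that starts with $S$ and gains $\Delta$. If the label of $W$ is not full, then it has an open prefix, and (2) gives $f_S(W)\le\lambda\Delta$.

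Suppose instead that the label $v$ of $W$ is full, which requires $i\ge2$. Let $G_v$ be the total gain of the $q_i$ iterations that chose label $v$. The label was open in each of them, so (2) and submodularity give $f_S(W)\le\lambda G_v/q_i$. The bundle has at most $q_{i-1}$ pieces with label $v$, and $\lambda q_{i-1}/q_i\le2/m$. Therefore
$$f(O)\overset{(a)}{\le}f(S)+\sum_Wf_S(W)\overset{(b)}{\le}(1+2/m)f(S)+b_{i-1}\lambda\Delta$$
by (a) monotonicity and submodularity, and (b) the two cases above together with $\sum_vG_v\le f(S)$.

Each iteration thus closes at least a $1/(b_{i-1}\lambda)$ fraction of the gap $f(O)/(1+2/m)-f(S)$. The lemma follows since $b_i/(b_{i-1}\lambda)\ge w-o(1)$. ∎

Every feasible set not covered by Lemma 5 has at most $(1+o(1))b_{k+1}/w$ elements. Against such a set, the ordinary greedy algorithm has ratio $1-e^{-w}-o(1)$ [NWF78]. Hence the overall ratio is at least $1-1/e-\epsilon$ for large $n$.

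### 4.2 Number of oracle calls

At most $(b_i+1)|\Gamma|$ labels are open at any time. By Lemma 3, the pieces with a given label over a given block form an affine space of dimension at most $m^{2k}$, which can be listed by linear algebra. So `tier-greedy` uses $p^{O(\ell)}=n^{o(1)}$ time and queries. The ordinary greedy algorithm uses $n^{1+o(1)}$. This proves the first part of Theorem 1.

## 5 Overlaps between graphs of polynomials

Let $d_i=g^{k-i}E_k$. A *sheet* of tier $i$ is the graph, over a tier-$i$ block, of a polynomial of degree at most $d_i$ in the coordinates of that block. Every piece is a sheet. A *fiber* is a set $\{x\}\times\mathbb F$ with $x\in U$, and the *load* of a set $Z$ is the largest number of its points in one fiber. A sheet $V$ is *$\theta$-rich* in $Z$ if $|V\cap Z|\ge\theta|V|$.

Every sheet is both parametrized and cut out by polynomials of constant degree. By the Schwartz–Zippel lemma,
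$$|V\cap V'|=O(|V|/p)\quad\text{for sheets }V\not\subseteq V'.\tag{3}$$
Suppose that $Z$ has load $\operatorname{poly}(m)$ and $\theta\ge p^{-1/4}$. Then for every block $A$,
$$\|\{\text{sheets over }A\text{ that are }\theta\text{-rich in }Z\}\|\le\frac2\theta\,|Z\cap(A\times\mathbb F)|.\tag{4}$$
Indeed, by (3), any $t\le\sqrt p$ such sheets cover at least $t(\theta-O(t/p))|A|\ge t\theta|A|/2$ points of $Z$. The load bound excludes $t=\lfloor\sqrt p\rfloor$, so we may take all of them.

### 5.1 From a child to its parent

We first show that rich sheets over a random child extend to rich sheets over its parent.

**Lemma 6.** *Let $A$ be a block of tier $i-1$, and let $Z\subseteq A\times\mathbb F$ have load at most $\Lambda$, where $\Lambda,1/\theta\le\operatorname{poly}(m)$. Call a child $B$ of $A$* bad *if some sheet over $B$ is $\theta$-rich in $Z$ but lies in no sheet over $A$ that is $\theta/2$-rich in $Z$. A random child of any given level is bad with probability at most $p^{-\Omega(1)}|Z|/|A|$.*

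*Proof.* Let $j$ be the level, and change coordinates on $A$ to $(y,x-\psi_{i,j}(y))$. Then $B$ is the graph of a random affine map, whose values are uniform and pairwise independent. By Chebyshev's inequality, a subset of $A$ of density $\alpha\le\theta/2$ contains a $\theta$ fraction of $B$ with probability at most $4\alpha/(\theta^2p)$. Applied to the projection of $Z$, this proves the lemma when $|Z|\le\theta|A|/2$. Otherwise it suffices to bound the probability by $p^{-\Omega(1)}$.

Let $d=d_i$. Consider the graphs of polynomials of degree at most $d$ in the new coordinates, and let $\mathcal L$ consist of those that are $p^{-1/4}$-rich in $Z$. They are sheets over $A$, because $gd=d_{i-1}$. By (4), $|\mathcal L|\le2\Lambda p^{1/4}$. Apply Chebyshev's inequality to each member of $\mathcal L$ that is not $\theta/2$-rich. Except with probability $2|\mathcal L|/(\theta p)=p^{-\Omega(1)}$, none of them restricts to a $\theta$-rich sheet over $B$.

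Outside this exceptional event, a bad child carries a $\theta$-rich sheet that lies in no member of $\mathcal L$. By (3), that sheet is $\theta/2$-rich in $Z'=Z\setminus\bigcup\mathcal L$. Let $\pi$ be the probability that some sheet over $B$ is $\theta/2$-rich in $Z'$.

Cover $Z'$ by the graphs of functions $\chi_1,\dots,\chi_\Lambda$ on $A$, using the value $y_1^{d+1}$ wherever a fiber of $Z'$ has run out of points. By the definition of $Z'$, each $\chi_s$ agrees with every polynomial of degree at most $d$ on at most a $p^{-1/4}+(d+1)/p$ fraction of $A$. By Theorem 2, its line agreement is $p^{-\Omega(1)}$.

On the other hand, a random line in a random $B$ is uniform among the lines on which $y$ is not constant, and these are at least half of all lines. So the line agreements of the $\chi_s$ sum to at least $\pi\theta/4$. Hence $\pi\le(4\Lambda/\theta)p^{-\Omega(1)}=p^{-\Omega(1)}$. ∎

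### 5.2 Sheets covered by other sheets

Lemma 6 concerns a set chosen before the children. We need a statement about all families of sheets at once, and we obtain it by passing to a subsample with a short description.

Given a family $\mathcal V$ of tier-$i$ sheets, call a sheet $V$ of tier at least $i$ *$\eta$-covered* if at least $\eta|V|$ of its points lie in members of $\mathcal V$ that do not contain $V$.

**Lemma 7.** *Fix $1\le i\le k$, numbers $\eta,\xi\in(0,1)$, and an integer $\Lambda$, with $\Lambda,1/\eta,1/\xi\le\operatorname{poly}(m)$. With probability $1-o(1)$ over the tree, the following holds for every family $\mathcal V$ of tier-$i$ sheets of which at most $\Lambda$ meet any fiber. There are a family $\mathcal W$ of tier-$(i-1)$ sheets and a set $X\subseteq U$ with*
$$\|\mathcal W\|\le 2^{k+3}(\mu/\eta)\|\mathcal V\|,\qquad |X|\le\xi\|\mathcal V\|,$$
*such that every $\eta$-covered sheet lies in a member of $\mathcal W$ or in $X\times\mathbb F$.*

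It is essential below that the bound on $\|\mathcal W\|$ does not depend on $\Lambda$ or $\xi$.

*Proof.* A sheet is named by a position in the tree and a polynomial. There are at most $2^\sigma$ names, for some $\sigma$ with $m\le\sigma\le\operatorname{poly}(m)$. Put $\rho=\xi/(6k\sigma)$ and $\theta_t=2^{t-k-1}\rho\eta$.

*A property of the tree.* Fix the names of $s\ge1$ tier-$i$ sheets, and let $Z$ be their union. For $t\ge i$, call a tier-$t$ block bad if it is bad in the sense of Lemma 6, for threshold $\theta_t$ and the part of $Z$ over its parent.

Reveal the named blocks and all blocks of tiers less than $t$. This determines $Z$. Suppose that $Z$ has load at most $\Lambda$ and that the revealed tiers satisfy (U). The remaining tier-$t$ blocks are independent. Summing over their parents $A$, the expected number of bad ones is at most
$$\sum_A\frac{\nu R|A|}{p^{h_t}}\cdot p^{-\Omega(1)}\frac{|Z\cap(A\times\mathbb F)|}{|A|}\le\nu R\mu\,p^{-\Omega(1)}\frac{|Z|}{p^{h_t}}\le sp^{h_i-h_t}.$$
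By Chernoff's inequality, their number exceeds $2\sigma sp^{h_i-h_t}$ with probability at most $2^{-2\sigma s}$. Take a union bound over $t$, $s$ and the $2^{\sigma s}$ choices of names. With probability $1-o(1)$, (U) holds and, for every such $Z$ of load at most $\Lambda$, the named blocks and the bad blocks have total size at most $3k\sigma sp^{h_i}$.

*Subsampling.* Given $\mathcal V$, keep each member independently with probability $\rho$. Let $\mathcal S$ be the sample, and let $Z=\bigcup\mathcal S$. With probability at least $1/2$ we have $|\mathcal S|\le2\rho|\mathcal V|$.

For an $\eta$-covered sheet $V$, assign each covered point to one member of $\mathcal V$ that contains the point but not $V$. By (3), each member receives $O(|V|/p)$ points. So $V$ fails to be $\theta_k$-rich in $Z$ with probability $\exp(-\Omega(\rho\eta p))=o(2^{-\sigma})$. We can therefore fix a sample with $|\mathcal S|\le2\rho|\mathcal V|$ for which every $\eta$-covered sheet is $\theta_k$-rich in $Z$.

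Let $X$ be the union of the blocks of $\mathcal S$ and the bad blocks. Then $|X|\le6k\sigma\rho\|\mathcal V\|=\xi\|\mathcal V\|$. Let $\mathcal W$ consist of the tier-$(i-1)$ sheets that are $\theta_{i-1}$-rich in $Z$. By (4),
$$\|\mathcal W\|\le2\mu|Z|/\theta_{i-1}\le2^{k+3}(\mu/\eta)\|\mathcal V\|.$$

Let $V$ be $\eta$-covered and not contained in $X\times\mathbb F$. Neither its block nor any ancestor of tier at least $i$ is bad. So we can extend $V$ one tier at a time, halving the richness at each step, until we reach a member of $\mathcal W$. ∎

### 5.3 Sparse families overlap little

A *cylinder* of tier $i$ is a set $B\times\mathbb F$, where $B$ is a tier-$i$ block. Let $\mathcal G$ be the collection of all sheets and cylinders, ordered by inclusion. We write $B_V$ for the block of $V\in\mathcal G$. Define
$$\delta_k=1/\mu,\qquad\delta_{i-1}=\delta_i^6,\qquad\kappa_k=\delta_0^6,\qquad\kappa_{i-1}=\kappa_i^6,\qquad\Lambda=2/\kappa_0.$$
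These numbers and their inverses are all at most $\operatorname{poly}(m)$. Let
$$r(S)=\sum_{x\in U}\min\{\Lambda,\ |S\cap(\{x\}\times\mathbb F)|\}.$$
This is the rank function of a partition matroid, and it ignores the padding. The *cost* $c(V)$ is $\delta_ir(V)$ for a tier-$i$ sheet and $\kappa_ir(V)$ for a tier-$i$ cylinder. For $J\subseteq\mathcal G$, put
$$c(J)=\sum_{V\in J}c(V),\qquad\operatorname{ov}(J)=\sum_{V\in J}r(V)-r\Big(\bigcup J\Big).$$
Call $J$ *$a$-sparse* if it is an antichain and $c(\{V\in J:V\subseteq W\})\le a\,c(W)$ for every $W\in\mathcal G$.

**Lemma 8.** *With probability $1-o(1)$ over the tree, every $4$-sparse $J$ satisfies $\operatorname{ov}(J)\le c(J)/2$, and fewer than $\Lambda$ sheets of $J$ meet any fiber.*

*Proof.* Assume (U), and assume the conclusion of Lemma 7 for each $i$, with $\eta\in\{\delta_i^2,\kappa_i^2\}$ and $\xi=\Lambda^{-3}$. If $U\times\mathbb F\in J$, then $J$ has one member and there is nothing to prove. So we exclude this case.

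Sparsity inside a cylinder shows that $J$ has at most $4\kappa_t\Lambda/\delta_t$ sheets over any one tier-$t$ block. Hence
$$\text{each fiber meets at most }4\mu\kappa_i\Lambda/\delta_0\text{ sheets of }J\text{ of tier at most }i.\tag{5}$$
For $i=k$ this is less than $\Lambda$, which proves the second claim.

Let $P$ be the union of the blocks of the cylinders in $J$. Then $r(\bigcup J)$ equals $\Lambda|P|$ plus the number of points outside $P\times\mathbb F$ that lie in sheets of $J$. For $V\in J$, let $Q_i(V)$ be the union of the tier-$i$ sheets of $J-V$. Let $P_i(V)$ be the union of the blocks of the tier-$i$ cylinders of $J-V$. Define the following sums over members of $J$:
$$\Sigma_i=\sum_{\substack{\text{sheets }V\\ \text{of tier}\,\ge i}}|V\cap Q_i(V)|,\qquad
\Sigma_i'=\sum_{\substack{\text{all }V\\ \text{of tier}\,\ge i}}r(V)\frac{|B_V\cap P_i(V)|}{|B_V|},\qquad
\Sigma_i''=\sum_{\substack{\text{sheets }V\\ \text{of tier}\,<i}}|B_V\cap P_i(V)|.$$
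The sums $\Sigma_i$ account for overlap among sheets. The sums $\Sigma'_i$ and $\Sigma''_i$ account for overlap among cylinders and for points of sheets inside cylinders. Thus
$$\operatorname{ov}(J)\le\Sigma_0+\sum_{i=1}^k(\Sigma_i+\Sigma_i'+\Sigma_i'').$$
We show that each term is $O(c(J)/\mu)$.

*The terms $\Sigma_0$ and $\Sigma_i''$.* There are fewer than $\Lambda$ tier-$0$ sheets in $J$, so (3) gives $\Sigma_0=O(\Lambda/(\delta_0p))\,c(J)$. The blocks of the tier-$i$ cylinders of $J$ have total size at most $c(J)/(\kappa_i\Lambda)$. Hence (5) gives $\Sigma_i''\le(4\mu\kappa_i^5/\delta_0)\,c(J)$.

*The term $\Sigma_i$ for $i\ge1$.* Apply Lemma 7 with $\eta=\delta_i^2$ to the family $\mathcal V$ of tier-$i$ sheets of $J$. Every sheet in the sum has $|V|\le c(V)/\delta_i$, and in particular $\|\mathcal V\|\le c(J)/\delta_i$. There are three kinds of sheets.

- Sheets that are not $\eta$-covered contribute at most $\eta\,c(J)/\delta_i=\delta_ic(J)$, since $J$ is an antichain.
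- By sparsity, sheets inside members of $\mathcal W$ have total size at most $4\delta_{i-1}\|\mathcal W\|/\delta_i=O(\mu\delta_i^2)\,c(J)$.
- Sheets inside $X\times\mathbb F$ have total size at most $\Lambda|X|\le c(J)/\Lambda$.

*The term $\Sigma_i'$.* Apply Lemma 7 with $\eta=\kappa_i^2$ to the family $\mathcal V$ of sheets $B\times\{0\}$, where $B\times\mathbb F$ ranges over the tier-$i$ cylinders of $J$. At most $\mu\le\Lambda$ of them meet any fiber, and $\|\mathcal V\|\le c(J)/(\kappa_i\Lambda)$. Every $V$ in the sum has $r(V)\le c(V)/\kappa_i$. Since $J$ is an antichain, $B_V$ lies in the block of no other cylinder of $J$. We classify $V$ according to the sheet $B_V\times\{0\}$.

- Those for which this sheet is not $\eta$-covered contribute at most $\kappa_ic(J)$.
- If it lies in some $W\in\mathcal W$, then $V\subseteq B_W\times\mathbb F$. By sparsity, these contribute at most $4\kappa_{i-1}\Lambda\|\mathcal W\|/\kappa_i=O(\mu\kappa_i^2)\,c(J)$.
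- The rest have $B_V\subseteq X$. They contribute at most $(\Lambda+\mu\Lambda)|X|=O(c(J)/\Lambda)$.

Thus $\operatorname{ov}(J)=O(c(J)/\mu)$, which is at most $c(J)/2$ for large $n$. ∎

From now on, fix a tree for which (U) and the conclusion of Lemma 8 hold. This fixes $\mathcal I$.

## 6 A lower bound for parallel maximization

### 6.1 A family of submodular functions

Let $\mathcal U\subseteq\mathcal G$ be *up-closed*, meaning that it contains every member of $\mathcal G$ that includes one of its members. Define
$$\Phi(S,J)=r\Big(S\cup\bigcup J\Big)-\sum_{V\in J}\big(r(V)-c(V)\big),\qquad f_{\mathcal U}(S)=\min_{J\subseteq\mathcal U,\ J\ 4\text{-sparse}}\Phi(S,J).$$
The expression $\Phi$ is modeled on [BH18], and sparsity takes the place of their truncation. The main point is that minimizers are sparser than required, which leaves room to combine two of them.

**Lemma 9.** *Every $J$ that attains the minimum is $2$-sparse.*

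*Proof.* Suppose that $J_0=\{V\in J:V\subseteq W\}$ has $c(J_0)>2c(W)$ for some $W\in\mathcal G$. Let $J'=(J\setminus J_0)\cup\{W\}$. Since $J_0$ is nonempty, $W$ belongs to $\mathcal U$ and lies in no member of $J\setminus J_0$. So $J'$ is an antichain in $\mathcal U$. The replacement does not increase the cost inside any member of $\mathcal G$, so $J'$ is $4$-sparse. We have
$$\begin{aligned}\Phi(S,J')-\Phi(S,J)&\overset{(a)}{\le}r(W)-r\Big(\bigcup J_0\Big)-\big(r(W)-c(W)\big)+\sum_{V\in J_0}\big(r(V)-c(V)\big)\\&=c(W)+\operatorname{ov}(J_0)-c(J_0)\overset{(b)}{\le}c(W)-c(J_0)/2<0\end{aligned}$$
by (a) submodularity and monotonicity of $r$, and (b) Lemma 8. This contradicts minimality. ∎

**Lemma 10.** *The function $f_{\mathcal U}$ is normalized, monotone and submodular, and $f_{\mathcal U}(S)\le|S|$. Moreover:*

1. *$f_{\mathcal U}(V)\le|V|/\mu$ for every sheet $V\in\mathcal U$.*
2. *If no piece contained in $O_\beta$ belongs to $\mathcal U$, then $f_{\mathcal U}(O_\beta)=p^m$.*

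*Proof.* Monotonicity is clear, and $J=\emptyset$ gives $f_{\mathcal U}(S)\le|S|$. By Lemma 8,
$$\Phi(S,J)\ge r\Big(S\cup\bigcup J\Big)-r\Big(\bigcup J\Big)+c(J)/2.\tag{6}$$
In particular $f_{\mathcal U}(\emptyset)=0$.

For submodularity, let $J$ and $J'$ be minimizers for $S$ and $S'$. Split their multiset union into $J^\vee$, which takes one copy of each maximal member, and the remainder $J^\wedge$. A union of two antichains has no chain of three members, so both parts are antichains. By Lemma 9, both are $4$-sparse.

We have $\bigcup J^\vee=\bigcup J\cup\bigcup J'$. Each member of $J^\wedge$ belongs to one of $J,J'$ and is contained in a member of the other, so $\bigcup J^\wedge\subseteq\bigcup J\cap\bigcup J'$. Submodularity and monotonicity of $r$ now give
$$\Phi(S\cup S',J^\vee)+\Phi(S\cap S',J^\wedge)\le\Phi(S,J)+\Phi(S',J').$$
Hence $f_{\mathcal U}$ is submodular.

For part 1, every member of $\mathcal G$ that properly contains $V$ has cost at least $|V|$. So $\{V\}$ is $4$-sparse, and $\Phi(V,\{V\})=c(V)\le|V|/\mu$.

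For part 2, every $V\in\mathcal U$ satisfies $|V\cap O_\beta|\le c(V)/2$. For sheets this follows from (3), since a sheet contained in $O_\beta$ is a piece. For cylinders it follows from $\kappa_i\Lambda\ge2$. By Lemma 8, each fiber either lies in $\bigcup J$ or meets it in fewer than $\Lambda$ points. Thus (6) gives
$$\Phi(O_\beta,J)\ge\Big|O_\beta\setminus\bigcup J\Big|+c(J)/2\ge|O_\beta|=p^m.\qquad∎$$

### 6.2 What one query reveals

Draw $\beta\in\Gamma^R$ uniformly. For $0\le j\le R$, obtain $\mathcal U_j$ from $\mathcal G$ by deleting all pieces whose label is a prefix of $\beta_{\le j}$. Any member of $\mathcal G$ inside a deleted piece is again a piece. By Lemma 3(3), its label is a prefix of the deleted label, so it is deleted too. Therefore $\mathcal U_j$ is up-closed.

Let $f_j=f_{\mathcal U_j}$, which depends only on $\beta_{\le j}$. The hard function is $f=f_R$. Since $O_\beta\in\mathcal I$, Lemma 10 gives $\mathrm{OPT}\ge p^m$.

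**Lemma 11.** *Fix a set $S$ and the prefix $\beta_{\le j}$. If $j+L\le R$, then $\Pr[f(S)\ne f_{j+L}(S)]\le2^{-L}$.*

*Proof.* Every cost is at least $1$. So every $4$-sparse family has at most $4c(U\times\mathbb F)=8p^m\le|\Gamma|/4$ members.

We define minimizers $J_t$ for $f_{j+t}(S)$, breaking ties by a fixed order. Start with a minimizer $J_0$. Call $t\ge1$ a *hit* if $J_{t-1}$ contains a piece with label $\beta_{\le j+t}$. At a hit, choose a new minimizer. Otherwise set $J_t=J_{t-1}$. This is still a minimizer, because it lies in $\mathcal U_{j+t}\subseteq\mathcal U_{j+t-1}$. In either case $J_t$ is determined by $\beta_{\le j+t}$.

Let $\pi_t$ be the probability that $t$ is a hit, and put $\pi_0=1$. Suppose that $t$ is a hit, and let $t'$ be the previous hit, or $0$ if there is none. Then one of the members of $J_{t'}$ has a label that predicts the next $t-t'$ symbols of $\beta$. Hence
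$$\pi_t\le\sum_{t'<t}\pi_{t'}\cdot\frac{|\Gamma|}{4}\,|\Gamma|^{-(t-t')}\le\sum_{t'<t}\pi_{t'}\,4^{-(t-t')}.$$
By induction, $\pi_t\le2^{-t}$. Except with probability $2^{-L}$ there is no hit after $L$, and then $f_R(S)=f_{j+L}(S)$. ∎

### 6.3 Number of rounds

We now prove the second part of Theorem 1. By averaging, we may assume that the algorithm is deterministic. We may also assume that it respects its query bound and returns a feasible set on every sequence of answers.

Let $T\le\log^Cn$ be its number of rounds, and let $L=\lceil\log^{C+2}n\rceil$. The choice of $K$ gives $TL<R$. Consider a simulated run in which the queries of round $t$ are answered by $f_{tL}$. Those queries are determined by $\beta_{\le(t-1)L}$. By Lemma 11, all simulated answers agree with $f$ except with probability $n^{\log^Cn}2^{-L}=o(1)$. It therefore suffices to bound the value of the simulated output $S$, which is determined by $\beta_{\le TL}$.

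If $|S|\le b_{k+1}$, then $f(S)\le w^{k+1}p^m+1$.

Otherwise $S$ lies in the union of a bundle of some tier $i$, which we choose as a function of $S$. The bundle has at most $p^m$ pieces and is independent of $\beta_R$. So it contains a piece with label $\beta$ with probability at most $p^m/|\Gamma|=o(1)$. Suppose that it does not.

The pieces labeled by proper prefixes of $\beta$ have total size at most $Rq_ip^{h_i}\le Rm^kp^{h_1}$, and there are none if $i=0$. All other pieces belong to $\mathcal U_R$ and have total size at most $b_ip^{h_i}\le p^m$. By subadditivity and Lemma 10,
$$f(S)\le Rm^kp^{h_1}+p^m/\mu=o(p^m).$$

Thus, with probability $1-o(1)$, the algorithm obtains at most $(w^{k+1}+o(1))\,\mathrm{OPT}\le\epsilon\,\mathrm{OPT}$. This completes the proof of Theorem 1. ∎
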